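# A SHORT PROOF OF THE PLANAR INTEGER TWO-FLOW THEOREM

Claude

*Autonomous unpublished manuscript*

Consider an undirected network with integer capacities which stays planar when two source-sink edges are added. Lomonosov proved that the maximum integer two-commodity flow falls short of the minimum cut by at most one, and characterized the networks where it does fall short. We derive both statements from planar duality and an elementary lemma on four points.

## 1. Introduction

**1.1.** A *network* $(V,c)$ consists of a finite set $V$ and a capacity $c(e)\in\mathbf Z_+$ for each *edge* $e$, that is, each unordered pair of distinct vertices. The edges of positive capacity form the graph $G(c)$. The *cut* $\delta X$ is the set of edges with exactly one end in $X\subseteq V$, and $c(\delta X)$ is its total capacity. The sum of edge sets always means their symmetric difference.

Throughout, $Z=\{z_1,z_2\}$ is a pair of distinct edges. A *$Z$-cut* is a cut containing $Z$. The least capacity of a $Z$-cut is denoted by $\min c(Z;c)$, and a $Z$-cut attaining it is called *minimal*. We define $\min c(z_\alpha;c)$ in the same way for a single edge.

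**1.2.** We take flows in their usual path decomposition. Thus an integer *$Z$-flow* is a family of paths, with repetitions allowed, each joining the ends of $z_1$ or the ends of $z_2$, in which every edge $e$ is used at most $c(e)$ times. Its *norm* is the number of paths, and $\max f(Z;c)$ is the largest norm. Every path of the family meets every $Z$-cut, so

$$\max f(Z;c)\le \min c(Z;c).$$

**1.3.** This inequality can be strict. Give capacity 1 to the edges of a circuit $x_1x_2t_1t_2$ and to two pendant edges $s_1x_1$, $s_2x_2$, and let $z_\alpha=s_\alpha t_\alpha$. Then $\max f(Z;c)=1$ and $\min c(Z;c)=2$. The following notion from [7] generalizes this example.

**1.4. Definition.** A network is *$Z$-special* if $V$ can be partitioned into six classes $R_1,R_2,S_1,S_2,T_1,T_2$ with these properties:

(1.4.1) $z_\alpha$ joins $S_\alpha$ to $T_\alpha$, for $\alpha=1,2$;

(1.4.2) each of $\delta(S_1\cup S_2)$, $\delta(T_1\cup T_2)$, $\delta(S_1\cup R_1\cup T_2)$ is a minimal $Z$-cut;

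(1.4.3) the numbers $c(\delta R_1)$ and $c(\delta R_2)$ are odd.

**1.5. Theorem 1** (Lomonosov [7]). *Assume that $G(c)\cup Z$ is planar. Then*

$$\max f(Z;c)=\begin{cases}\min c(Z;c)-1&\text{if }(V,c)\text{ is }Z\text{-special},\\ \min c(Z;c)&\text{otherwise.}\end{cases}$$

The same construction gives the two supplements which [7] extracts from its proof of Theorem 1. For a subgraph $H$, let $c_H$ be 1 on the edges of $H$ outside $Z$, and 0 elsewhere.

**Theorem 2** ([7]). *If $G(c)\cup Z$ is planar and $(V,c)$ is $Z$-special, then $G(c)\cup Z$ contains a subdivision $H$ of $K_4$ such that*

(a) *$z_1$ and $z_2$ lie on two opposite subdivided edges of $H$;*

(b) *$\min c(Z;c-c_H)=\min c(Z;c)-2$;*

(c) *the network $(V,c-c_H)$ is not $Z$-special.*

**Corollary** ([7, Corollary 2]). *If $G(c)\cup Z$ is planar and $\max f(Z;c)<\min c(Z;c)$, then $\min c(z_1;c)+\min c(z_2;c)=\min c(Z;c)$.*

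**1.6.** The following earlier work is closest to ours.

(1.6.1) The proof in [7] chooses an extremal decomposition of a maximum flow, makes it laminar, and studies how augmenting paths with three kinds of arcs can lie on the sphere. We retain only its easy parity argument, Proposition 2.1.

(1.6.2) Seymour [9] translated plane multiflows into packings of $T$-cuts in the dual graph. Through the case $|T|=4$ he settled the integer two-commodity existence problem for the present class of networks. The passage to the dual is his. The idea that the distances among four dual vertices decide the question should also be credited to that work.

(1.6.3) Korach and Penn [5] bounded the integrality gap for $T$-cut packings, and in [6] gave a fast algorithm for the present problem. Korach [4] characterized integrality when an optimal $T$-join consists of two trees, extending theorems of Seymour and Frank. Sebő [8] treated any fixed number of demands.

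(1.6.4) Obtaining a planar flow from distances in the dual is a classical device; see Hassin [2]. Disjoint balls are familiar as dual solutions of matching problems; see Jünger and Pulleyblank [3].

This account of [2–6, 8, 9] rests on abstracts, secondary sources and recollection, and we claim no priority for the numerical dichotomy in Proposition 2.2. What we offer is a short, complete route to Theorem 1. A single extremal choice of four radii gives an optimal flow, and in the exceptional case the six classes are the six faces of one subgraph of the dual. The argument needs no packing theorem, no max-flow min-cut theorem, no uncrossing and no induction.

Theorem 1 is proved in 2.1–3.5, and the supplements in 3.6 and 3.7.

## 2. Two facts independent of planarity

**2.1. Proposition** ([7]). *Every $Z$-special network satisfies $\max f(Z;c)<\min c(Z;c)$.*

**Proof.** A $Z$-flow of norm $\min c(Z;c)$ would use each edge $e$ of each minimal $Z$-cut exactly $c(e)$ times. An edge leaving $R_2$ ends in $S_1\cup S_2$, in $T_1\cup T_2$ or in $R_1$, so it lies in one of the cuts (1.4.2). Hence the paths would cross $\delta R_2$ exactly $c(\delta R_2)$ times in all. This number is odd, although no path has an end in $R_2$, a contradiction. ∎

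**2.2.** Let $d_{ij}=d_{ji}$, for distinct $i,j\in\{1,2,3,4\}$, be non-negative integers obeying the triangle inequality. Call $r\in\mathbf Z_+^4$ *admissible* if $r_i+r_j\le d_{ij}$ for all $i\ne j$. Let $\nu$ be the largest value of $r_1+r_2+r_3+r_4$ over admissible vectors.

**Proposition.** *One of the following holds:*

(A) *$\nu=d_{ij}+d_{kl}$ for some $\{i,j,k,l\}=\{1,2,3,4\}$;*

(B) *there are $\rho_1,\dots,\rho_4\in\{\frac12,\frac32,\frac52,\dots\}$ with sum $\nu+1$ such that $d_{ij}=\rho_i+\rho_j$ for all $i\ne j$.*

**Proof.** Take an admissible $r$ with sum $\nu$, and call the pair $ij$ *tight* if $r_i+r_j=d_{ij}$. Each index $i$ is in a tight pair, since $r_i$ cannot be increased. Two disjoint tight pairs give (A). Otherwise the tight pairs meet pairwise and cover all four indices, so they form a star, say $12,13,14$. From

$$r_2+r_3<d_{23}\le d_{12}+d_{13}=2r_1+r_2+r_3$$

we get $r_1\ge1$. If $d_{23}\ge r_2+r_3+2$, then $(r_1-1,\,r_2+1,\,r_3+1,\,r_4)$ is admissible with sum $\nu+1$, which is impossible. So $d_{23}=r_2+r_3+1$, and likewise for the pairs $24$ and $34$. Now $\rho=(r_1-\frac12,\,r_2+\frac12,\,r_3+\frac12,\,r_4+\frac12)$ satisfies (B). ∎

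## 3. Arguments in the dual graph

**3.1.** Assume from now on that $G(c)\cup Z$ is planar. Add $z_1,z_2$ to $G(c)$ as new edges of capacity zero, parallel to any existing edges with the same ends. Draw the result on the sphere, and add further edges of capacity zero to make it connected. Call this graph $G$. All cuts keep their capacities.

Let $D$ be the plane dual of $G$. We identify each edge with its dual, and write $\delta_D$ for cuts of $D$. An edge set is *even* in a graph if it has even degree at every vertex. We use the standard facts of plane duality (see [1]), chiefly this one:

(3.1.1) *An edge set is a cut in one of $G$, $D$ if and only if it is even in the other.*

Since $Z$ contains no circuit of $G$, the graph $D-Z$ is connected. Let $d(u,v)$ be the distance in $D-Z$, with $c$ as length. Let $a_1,a_2$ be the ends of $z_1$ in $D$, and $a_3,a_4$ the ends of $z_2$; some of these may coincide. We apply 2.2 to $d_{ij}=d(a_i,a_j)$.

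**3.2. Proposition.** *If $\{i,j,k,l\}=\{1,2,3,4\}$, then $\min c(Z;c)\le d_{ij}+d_{kl}$.*

**Proof.** Let $P$ and $Q$ be shortest paths in $D-Z$ from $a_i$ to $a_j$ and from $a_k$ to $a_l$. Then $Z+P+Q$ is even in $D$. So it is a $Z$-cut of $G$, of capacity at most $d_{ij}+d_{kl}$. ∎

**3.3. Proposition.** *For every admissible $r$ there is a $Z$-flow of norm $r_1+r_2+r_3+r_4$.*

**Proof.** For each $i$ and each integer $k$ with $0\le k<r_i$, take the ball $\{v:\ d(a_i,v)\le k\}$ and its cut in $D$. By admissibility, balls with different indices $i$ are disjoint, and a ball with index $i$ contains no $a_j$ with $j\ne i$. So each of the cuts contains exactly one edge of $Z$. Being even in $G$, it contains a circuit of $G$ through that edge, and hence a path in $G-Z$ joining its ends. Choose one such path from each cut.

It remains to check that an edge $e=uv$ of $D-Z$ lies in at most $c(e)$ of the cuts. If all the cuts containing $e$ have the same index $i$, their number is at most

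$$|d(a_i,u)-d(a_i,v)|\le c(e).$$

Otherwise they come from balls about some $a_i$ containing $u$ and balls about some $a_j$ containing $v$, where $j\neq i$. Their number is then at most

$$\bigl(r_i-d(a_i,u)\bigr)+\bigl(r_j-d(a_j,v)\bigr)\le d_{ij}-d(a_i,u)-d(a_j,v)\le c(e).\qquad∎$$

**3.4.** By the last two propositions,

$$\nu\le\max f(Z;c)\le\min c(Z;c)\le d_{ij}+d_{kl}$$

for each of the three pairings of the indices. Suppose from here on that $\max f(Z;c)<\min c(Z;c)$. Then (A) fails, so (B) holds and each $d_{ij}+d_{kl}$ equals $\nu+1$. Therefore

$$\max f(Z;c)=\nu,\qquad \min c(Z;c)=\nu+1.$$

In view of Proposition 2.1, Theorem 1 now reduces to the next statement.

**3.5. Proposition.** *Under the assumption of 3.4, $(V,c)$ is $Z$-special.*

**Proof.** The balls $B_i=\{v:\ d(a_i,v)<\rho_i\}$ are pairwise disjoint, and $a_i\in B_i$. Span each $B_i$ by a tree of shortest paths from $a_i$ in $D-Z$, and let $W$ be the forest formed by these four trees.

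For $i<j$, take a shortest path from $a_i$ to $a_j$ in $D-Z$. Each of its vertices $v$ satisfies $d(a_i,v)+d(a_j,v)=\rho_i+\rho_j$. Since distances are integers and $\rho_i$ is not, $v$ lies in $B_i$ or in $B_j$. So the path has an edge $e_{ij}$ passing from $B_i$ to $B_j$. Let $P_{ij}$ be the path from $a_i$ to $a_j$ in $W\cup\{e_{ij}\}$. Its length is also $d_{ij}$.

Let $K$ be the subgraph of $D$ formed by $W$, the six edges $e_{ij}$, and $Z$. Contracting the four trees preserves the faces of $K$. It leaves a plane $K_4$ with edges $e_{ij}$, together with $z_1$ parallel to $e_{12}$ and $z_2$ parallel to $e_{34}$. After exchanging the indices $3,4$ and the indices $1,2$ as needed, $z_1$ runs in the face $123$ of this $K_4$ and $z_2$ in the face $134$. So $K$ has six faces, bounded outside $W$ by the following edges:

$$\begin{array}{lll}
S_1:\ z_1,e_{12};\quad & T_1:\ z_1,e_{13},e_{23};\quad & R_1:\ e_{12},e_{14},e_{24};\\
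S_2:\ z_2,e_{34}; & T_2:\ z_2,e_{13},e_{14}; & R_2:\ e_{23},e_{24},e_{34}.
\end{array}$$

The vertices of $G$ lie in the faces of $D$, one in each. Hence the faces of $K$ partition $V$ into six non-empty classes, which we denote by the same letters. The table gives (1.4.1).

If $X$ is a union of classes, then $\delta X$ is contained in $K$ and is even in $D$, and its edges outside $W$ can be read from the table. Two even subsets of $K$ which agree outside $W$ are equal, because their sum is an even subset of a forest. Consequently

$$\begin{aligned}
\delta(S_1\cup S_2)&=Z+P_{12}+P_{34}, &\qquad \delta R_1&=P_{12}+P_{14}+P_{24},\\
\delta(T_1\cup T_2)&=Z+P_{14}+P_{23}, & \delta R_2&=P_{23}+P_{24}+P_{34},\\
\delta(S_1\cup R_1\cup T_2)&=Z+P_{13}+P_{24}.
\end{aligned}$$

The three $Z$-cuts on the left have capacity at most $\nu+1$, which gives (1.4.2). Finally,

$$c(\delta R_1)\equiv d_{12}+d_{14}+d_{24}=2\rho_1+2\rho_2+2\rho_4\equiv1\pmod 2,$$

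and the same calculation applies to $R_2$. This gives (1.4.3) and completes the proof of Theorem 1. ∎

**3.6. Proof of the Corollary.** By (3.1.1), the sets $\{z_1\}+P_{12}$ and $\{z_2\}+P_{34}$ are cuts of $G$. Their capacities add up to $\nu+1$, so $\min c(z_1;c)+\min c(z_2;c)\le\min c(Z;c)$. Conversely, if $z_1\in\delta X$ and $z_2\in\delta Y$, then one of $\delta X$, $\delta Y$, $\delta X+\delta Y$ is a $Z$-cut. This gives the reverse inequality. ∎

**3.7. Proof of Theorem 2.** By Proposition 2.1, the notation of 3.4 and 3.5 applies. The radii $r_i=\rho_i-\frac12$ are admissible, and 3.3 turns them into a $Z$-flow $F$ of norm $\nu-1$. Raising any one $r_i$ by 1 preserves admissibility and adds just the cut $\delta_D B_i$ to the family of cuts in 3.3. Therefore

(3.7.1) *$F$ uses each edge $e\in\delta_DB_i\setminus Z$ at most $c(e)-1$ times.*

Attach each component of $D-\bigcup_iB_i$ to one ball adjacent to it. This partitions the vertices of $D$ into four connected, pairwise adjacent sets $N_i\supseteq B_i$. Each $C_i=\delta_DN_i$ has both sides connected, so it is a circuit of $G$. Let $H$ be the subgraph of $G$ formed by these four circuits.

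Any two of the circuits share an edge, so $H$ is connected. Its plane dual arises from $D$ by shrinking each $N_i$ to a vertex, and is thus $K_4$ with some edges multiplied. Hence $H$ is a subdivision of $K_4$, with $z_1$ and $z_2$ on the opposite subdivided edges $C_1\cap C_2$ and $C_3\cap C_4$.

Every edge of $H$ lies in some $\delta_DB_i$. By (3.7.1), the edges of $H-Z$ have positive capacity, and $F$ is a $Z$-flow in $(V,c-c_H)$. As $H$ has no parallel edges, it is a subgraph of $G(c)\cup Z$, and (a) follows.

Each circuit $C_i$ contains exactly one edge of $Z$, so any $Z$-cut contains an edge of $C_i-Z$. No edge lies on more than two of these circuits. Thus every $Z$-cut contains at least two edges of $H-Z$, and

$$\nu-1\le\max f(Z;c-c_H)\le\min c(Z;c-c_H)\le\min c(Z;c)-2=\nu-1.$$

Equality holds throughout. This gives (b), and (c) follows from Proposition 2.1. ∎
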